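\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\pibar}{\bar{\pi}}
\newcommand{\dev}{\mathsf{dev}}
\newcommand{\TD}{\mathsf{Tdim}}
\newcommand{\LD}{\mathsf{Ldim}}
\newcommand{\KL}{\mathsf{KL}}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\begin{center}
{\bf\LARGE All or Nothing:\\[3pt] Uniform Convergence under Strong Mixing}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine which function classes obey a distribution-free uniform law of large numbers when the data are strongly mixing ($\alpha$-mixing) and not necessarily stationary. For independent or $\beta$-mixing data, the answer is given by the VC and fat-shattering dimensions. Under strong mixing, earlier work provides sufficient conditions based on brackets or sup-norm covers. We introduce the \emph{trapping dimension} and show that uniform convergence holds exactly when it is finite at every scale. For binary classes we prove a dichotomy. Either the worst-case uniform deviation is $O(n^{-1/2})$ under every sufficiently fast polynomial mixing rate, or it equals one for every sample size and every positive mixing rate. In the first case, all consistent learners have risk $O(\log^2 n/n)$ under geometric mixing. We also show that uniform convergence under strong mixing is preserved by continuous and Boolean combinations. The main tool is an entropy argument that restores strong mixing after conditioning on a rare event.
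\end{abstract}

\section{Introduction}

A basic question in learning theory is when empirical averages converge to their expectations uniformly over a class of functions. For binary classes and independent data, \citet{vc} gave a complete answer in the form of a dichotomy. If the VC dimension is finite, the worst-case uniform deviation tends to zero, and its order is now known to be $n^{-1/2}$. If the VC dimension is infinite, it does not decrease at all.

Data from time series, dynamical systems and samplers are not independent. The weakest of the classical mixing conditions used to model them is strong mixing \citep{rosenblatt}. It is often the one that can be verified without reference to the size of the state space. For example, a spectral gap bounds the strong mixing coefficients of a stationary Markov chain, whereas its $\beta$-mixing coefficients can remain near one for a time logarithmic in the number of states. VC theory was extended to $\beta$-mixing data three decades ago. To our knowledge, no counterpart has been found for strong mixing: neither a necessary and sufficient condition nor a description of the possible rates is available.

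This paper supplies the condition for all bounded classes, and the rates for binary classes. For random variables $U$ and $V$, let
\[
\alpha(U,V):=\sup_{B,B'}\big|\Pr\{U\in B,V\in B'\}-\Pr\{U\in B\}\Pr\{V\in B'\}\big|.
\]
For a sequence $X^n=(X_1,\dots,X_n)$ in a set $\cX$, put $\alpha_t:=\max_i\alpha(X_{\le i},X_{\ge i+t})$, with $\alpha_t=0$ for $t\ge n$. Write $\pi_i$ for the law of $X_i$ and $\pibar:=\frac1n\sum_i\pi_i$. As in \citet{ap}, the sequence need not be stationary. The deviation of a function $f:\cX\to[0,1]$ is
\[
\dev(f):=\Big|\frac1n\sum_{i=1}^n f(X_i)-\pibar(f)\Big|.
\]
A \emph{mixing rate} is a nonincreasing sequence of positive numbers $a(t)$ that tends to zero. Given a class $\cF$ of $[0,1]$-valued functions, we study
\begin{equation}\label{eq:Delta}
\Delta_n(\cF,a):=\sup\Big\{\E\sup_{f\in\cF}\dev(f)\;:\;X^n\text{ satisfies }\alpha_t\le a(t)\text{ for all }t\ge1\Big\}.
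\end{equation}
To avoid questions of measurability, all random variables take finitely many values.\footnote{For a countable class of measurable functions, allowing arbitrary laws does not change $\Delta_n$. The supremum is approximated by a finite subclass. One can then replace each $X_i$ by a representative of its cell in a finite partition on which that subclass is nearly constant, and this does not increase any $\alpha_t$.}

\subsection{Related work}

For independent data, distribution-free uniform convergence is characterized by the VC dimension \citep{vc} and, for real-valued classes, by the fat-shattering dimension \citep{abch}. Under $\beta$-mixing, separated blocks of the sample can be coupled with independent blocks. This transfers the independent theory \citep{nd,yu,kv}, including to nonstationary sequences \citep{km}.

Strong mixing allows no such coupling on large spaces. The available results combine an inequality for one function with a cover that is fixed in advance and valid for every realization. \citet{ap} use brackets, and \citet{mm} and \citet{sc} use discretizations or covers in the supremum norm. \citet{vidyasagar} treats learning under a fixed distribution. Bracketing numbers of VC classes need not be bounded uniformly over distributions, as the lines of finite projective planes show \citep{ahw}.

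A different line of work asks only for convergence along one fixed process. \citet{an} proved that countable VC classes converge uniformly for every stationary ergodic process, and \citet{vanhandel} extended this to universal Glivenko--Cantelli classes. These theorems give no bound that is uniform over processes, so they do not control~\eqref{eq:Delta}.

Our main lemma is related to the information-theoretic proof of the regularity lemma \citep{tao} and to the density-restoring partitions of \citet{gpw}. Here the reference law may be nearly singular with respect to the product of its marginals, and all past--future cuts must be repaired together at polynomial cost. In one application we use the decomposition of Littlestone classes due to \citet{ggkm}, which was refined by \citet{lyu} and \citet{my}.

\subsection{Contributions and organization}

\begin{itemize}
\item Section~\ref{sec:example} explains why the VC dimension cannot be the answer. Section~\ref{sec:method} defines the trapping dimension and states our main tool, Lemma~\ref{lem:restore}.
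\item Theorem~\ref{thm:char} in Section~\ref{sec:results} characterizes uniform convergence under strong mixing. Theorem~\ref{thm:preserve} shows that the property is preserved by continuous combinations of classes.
\item Theorem~\ref{thm:dichotomy} in Section~\ref{sec:binary} gives the dichotomy for binary classes, and Theorem~\ref{thm:consistent} gives its analog for consistent learners. Proposition~\ref{prop:examples} exhibits classes on the favorable side, including some without uniformly bounded bracketing numbers.
\end{itemize}
Proofs are in Section~\ref{sec:proofs}, with auxiliary lemmas in Appendix~\ref{sec:lemmas}.

\paragraph{Notation:} We identify a binary function with the set on which it equals one, and write $\triangle$ for symmetric difference and $1-\cF:=\{1-f:f\in\cF\}$. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $\KL$. Logarithms are natural. The Littlestone dimension \citep{littlestone} is denoted by $\LD$, with $\LD(\emptyset)=-1$. The constant $C$ may change from line to line and never depends on $n$ or on the law of the sequence.

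\section{From independence to strong mixing: Revisiting the VC dimension}\label{sec:example}

For each $m\ge2$, take a regular graph $G_m$ with three properties: all nontrivial eigenvalues of its random walk have absolute value at most $1/m$, its girth exceeds $8m$, and each ball of radius $m$ contains at most a fraction $1/m$ of the vertices. The non-bipartite Ramanujan graphs of \citet{lps} qualify, if one first fixes a large degree and then lets the size grow. Let $\cX$ be the disjoint union of these graphs, and let $\cH$ consist of the balls of radius $m$ in $G_m$, for all $m$.

This class has VC dimension at most two. Indeed, let $x,y,z$ lie in a common ball of $G_m$, named so that the graph distance $\rho(x,y)$ is the largest of the three. Suppose that the ball centered at $c$ contains $x$ and $y$. The geodesics from $x$ to $y,z,c$ form a tree whose paths have length at most $4m$, and by the girth condition these paths are geodesics. The four-point inequality for trees gives
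\[
\rho(x,y)+\rho(z,c)\le\max\{\rho(x,z)+\rho(y,c),\ \rho(y,z)+\rho(x,c)\}\le\rho(x,y)+m.
\]
So the ball also contains $z$.

Now run the stationary random walk on $G_m$ for $n\le m$ steps. It has $\alpha_t\le m^{-t}$. However, the whole sample lies in the ball around $X_1$, which has measure at most $1/m$. Letting $m\to\infty$ shows that $\Delta_n(\cH,a)=1$ for all $n$ and all mixing rates $a$.

This failure is extreme: it occurs with probability one and involves every observation. One might expect other classes to fail more mildly, or to converge at intermediate rates. Our results show that binary classes do neither, once the mixing is fast enough.

\section{Methodology: Traps and the restoration of mixing}\label{sec:method}

\subsection{The trapping dimension}

The following definition isolates the configuration in the example.

\begin{definition}
Let $\lambda\in(0,1)$ and $\epsilon\in(0,1]$. A random tuple $(X_1,\dots,X_m)$ is a \emph{$(\lambda,\epsilon)$-trap} for $\cF$ if $\alpha_1\le\lambda$ and the following holds for some level $u\ge0$ and some $\cG\in\{\cF,1-\cF\}$. For every $(x_1,\dots,x_m)$ in the support of the tuple, there is $f\in\cG$ with
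\[
f(x_i)\ge u+\epsilon\quad\text{and}\quad\pi_i(f>u)\le\lambda\qquad\text{for all }i\le m.
\]
The \emph{trapping dimension} $\TD_\epsilon(\cF)$ is the supremum of those $m$ for which a $(\lambda,\epsilon)$-trap of length $m$ exists for every $\lambda\in(0,1)$. It is zero if there is no such $m$.
\end{definition}

A prefix of a trap is a trap. Thus $\TD_\epsilon(\cF)<\infty$ exactly when there are $m$ and $\lambda$ for which no $(\lambda,\epsilon)$-trap of length $m$ exists. For a binary class $\cH$ the definition does not depend on $\epsilon$, and we speak of $\lambda$-traps and of $\TD(\cH)$. A trap is then a weighted $m$-partite hypergraph that is quasirandom across each prefix--suffix cut, and each of whose edges lies in a small set from $\cH$ (or each in a small set from $1-\cH$).

Traps play the role of shattered sets. If $\cH$ shatters $m\lceil1/\lambda\rceil$ points, split them into $m$ equal parts and draw $X_i$ independently and uniformly from the $i$-th part. This is a $\lambda$-trap. Consequently,
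\begin{equation}\label{eq:vc}
\text{no $\lambda$-trap of length $m$}\quad\Longrightarrow\quad\text{VC dimension less than }m\lceil1/\lambda\rceil .
\end{equation}

\subsection{Restoring mixing after conditioning}

The absence of traps only says that $m$ weakly dependent points cannot \emph{always} lie in a common small set. To obtain rates, we must show that they do so with polynomially small probability. It is natural to condition on that event and look for a trap. But conditioning creates dependence, so the conditioned tuple need not have small $\alpha_1$. The next lemma shows that further conditioning removes this dependence.

\begin{lemma}\label{lem:restore}
For every $m\ge1$ and $\lambda\in(0,1)$ there are $c,\eta_0\in(0,1)$ with the following property. Let $P$ be a law on $\cX^m$ with $\alpha_1\le\eta$, where $0<\eta\le\eta_0$, and let $E\subseteq\cX^m$ satisfy $P(E)\ge\eta^c$. Then there is $A\subseteq E$ with $P(A)\ge\eta^{1/4}$ such that the conditional law $P(\cdot\mid A)$ has $\alpha_1\le\lambda$.
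\end{lemma}

The constants do not depend on the size of the support of $P$. This is what allows distribution-free conclusions.

\section{Theoretical results for bounded classes}\label{sec:results}

\subsection{Characterization}

\begin{theorem}\label{thm:char}
For a class $\cF$ of $[0,1]$-valued functions, the following are equivalent:
\begin{enumerate}
\item[(i)] $\TD_\epsilon(\cF)<\infty$ for every $\epsilon\in(0,1]$;
\item[(ii)] $\Delta_n(\cF,a)\to0$ for every mixing rate $a$;
\item[(iii)] $\inf_n\Delta_n(\cF,a)=0$ for some mixing rate $a$.
\end{enumerate}
Moreover, if $\TD_\epsilon(\cF)=\infty$, then $\Delta_n(\cF,a)\ge\epsilon$ for all $n$ and $a$.
\end{theorem}

This is the counterpart for strong mixing of the theorem of \citet{abch}. Condition (i) ignores rare events and functions that deviate on only part of the sample. The content of the theorem is that these cannot produce a failure on their own.

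\subsection{Preservation}

For independent data, uniform convergence survives continuous combinations of classes \citep{vw}. The usual proofs rely on symmetrization, which is not valid under strong mixing, as Section~\ref{sec:example} shows. The conclusion nevertheless holds.

\begin{theorem}\label{thm:preserve}
Let $\cF_1,\dots,\cF_k$ satisfy the conditions of Theorem~\ref{thm:char}, and let $\varphi:[0,1]^k\to[0,1]$ be continuous. Then the class $\{\varphi(f_1,\dots,f_k):f_l\in\cF_l\}$ also satisfies them.
\end{theorem}

Every Boolean function has a continuous extension, so fixed Boolean combinations of binary classes are covered. So are loss classes. Regard $\cF$ as a class on $\cX\times[0,1]$ that ignores the label. A trap for it projects to a trap for $\cF$. Combining it with the single function $(x,y)\mapsto y$ gives uniform convergence of empirical risks for every continuous $[0,1]$-valued loss.

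\section{Rates for binary classes}\label{sec:binary}

\begin{theorem}\label{thm:dichotomy}
Let $\cH$ be a binary class.
\begin{enumerate}
\item[(a)] If $\TD(\cH)=\infty$, then $\Delta_n(\cH,a)=1$ for every $n$ and every mixing rate $a$.
\item[(b)] If $\TD(\cH)<\infty$, then there is $s=s(\cH)$ such that every mixing rate with $a(t)\le a_0t^{-s}$ satisfies
\[
\Delta_n(\cH,a)\le\frac{C(\cH,a_0)}{\sqrt n}\qquad\text{for all }n.
\]
\end{enumerate}
\end{theorem}

We make three remarks. First, the order $n^{-1/2}$ is optimal whenever $\cH$ contains a nonconstant function, already for i.i.d.\ data. Second, the theorem turns the weakest possible guarantee into the strongest. If $\Delta_n(\cH,a)<1$ for a single $n$ and a single rate $a$, however fast, then part (b) applies. Third, the constants depend on $\cH$ only through a pair $(m,\lambda)$ for which there is no trap. By Theorem~\ref{thm:preserve}, part (b) also applies to the zero-one loss class. Hence empirical risk minimization has expected excess risk $O(n^{-1/2})$ under the average marginal.

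In the noiseless case the rate is faster. For a target $h^\star\subseteq\cX$, let
\[
R_n(h^\star):=\sup\{\pibar(h\triangle h^\star):h\in\cH,\ h(X_i)=h^\star(X_i)\text{ for all }i\},
\]
with $\sup\emptyset=0$. This is the risk of the worst consistent hypothesis.

\begin{theorem}\label{thm:consistent}
Let $\cH$ be a binary class, $n\ge2$ and $\gamma\in(0,1]$. Consider all targets $h^\star$ and all sequences with $\alpha_t\le e^{-\gamma t}$. If $\TD(\cH)<\infty$, then
\[
\E R_n(h^\star)\le C(\cH)\,\frac{\log^2n}{\gamma n}.
\]
If $\TD(\cH)=\infty$, then the supremum of $\E R_n(h^\star)$ is one, even over constant targets.
\end{theorem}

Since it suffices to rule out one trap, the hypothesis of these theorems can be checked by qualitative arguments. A \emph{bracket} of width $w$ is a pair of sets $h^-\subseteq h^+$ whose difference has measure at most $w$. It covers the sets that lie between them.

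\begin{proposition}\label{prop:examples}
Let $\cH$ be a binary class.
\begin{enumerate}
\item[(a)] If there is $R$ such that, under every distribution, $\cH$ is covered by $R$ brackets of width $1/2$, then $\TD(\cH)<\infty$.
\item[(b)] If $\LD(\cH)\le L$, then $\TD(\cH)<2^{L+1}$.
\end{enumerate}
\end{proposition}

Part (a) needs brackets at only one scale, and it applies to halfspaces in $\mathbb{R}^d$ \citep{bkms}. Part (b) applies to the lines of projective planes, which have Littlestone dimension two. By Theorem~\ref{thm:preserve}, the rate $n^{-1/2}$ then holds for all fixed Boolean combinations of such classes. These can have both infinite Littlestone dimension and unbounded bracketing numbers.

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:prelim} collects elementary facts and states a proposition on which all the upper bounds rest. We prove it in Section~\ref{sec:pf-prop} and then derive the theorems.

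\subsection{Preliminary facts and a reduction}\label{sec:prelim}

Integrating over level sets shows that $|\cov(U,V)|\le\alpha(U,V)$ when $U,V$ take values in $[0,1]$. For values in $[-1,1]$, the bound is $4\alpha(U,V)$. Suppose that $U_1,\dots,U_j$ are $[0,1]$-valued functions of successive groups of observations, and that indices in different groups differ by at least $\tau$. Induction gives
\begin{equation}\label{eq:product}
\Big|\E\prod_lU_l-\prod_l\E U_l\Big|\le j\alpha_\tau .
\end{equation}

Let $D(\cF,\ell,\lambda)$ be the supremum of $\E\sup_f\dev(f)$ over sequences of length $\ell$ with $\alpha_1\le\lambda$. All but at most $\ell\tau$ of the indices $1,\dots,n$ can be partitioned into progressions with $\ell$ terms and common difference $\tau$. Averaging over these progressions gives
\begin{equation}\label{eq:split}
\Delta_n(\cF,a)\le D(\cF,\ell,a(\tau))+\ell\tau/n.
\end{equation}
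Such averages over interleaved subsequences are standard; see, e.g., \citet{yu} and \citet{pmt}.

The main step says that a function of the class that is close to a fixed function under $\pibar$ can differ substantially from it at only a few well-separated times.

\begin{proposition}\label{prop:few}
Suppose that $\cF$ has no $(\lambda,\epsilon)$-trap of length $m$. There are $c,\eta_0\in(0,1)$, depending only on $m$ and $\lambda$, such that the following holds. Let $\tau,j\ge1$ be integers, let $0<\eta\le\eta_0$, and let $X^n$ satisfy $\alpha_\tau\le\eta$. Fix $g:\cX\to[0,1]$ and put
\[
\cF_g:=\{f\in\cF:\pibar(|f-g|>\epsilon)\le\eta/n\}.
\]
Then
\[
\Pr\Big\{\exists f\in\cF_g:\ \#\{i:|f(X_i)-g(X_i)|>3\epsilon\}\ge\frac{4jm\tau}{\epsilon}\Big\}\le\frac4\epsilon\,n^{jm}\big(\eta^{cj}+j\alpha_\tau\big).
\]
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:few}}\label{sec:pf-prop}

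We use Lemma~\ref{lem:restore}, whose proof follows in Section~\ref{sec:pf-restore}. Take $c$ and $\eta_0$ from that lemma, and decrease $\eta_0$ so that $\eta_0^{3/4}\le\lambda$.

\subsubsection{One group of $m$ observations}

Fix $v\ge0$ and $m$ indices that are pairwise at least $\tau$ apart. The law $P$ of the corresponding observations has $\alpha_1\le\eta$. Define
\[
E_v:=\big\{x\in\cX^m:\ g(x_i)<v+\epsilon\text{ for all }i,\text{ and some }f\in\cF_g\text{ has }f(x_i)\ge v+3\epsilon\text{ for all }i\big\}.
\]
We claim that
\begin{equation}\label{eq:group}
P(E_v)<\eta^c.
\end{equation}
Otherwise, Lemma~\ref{lem:restore} gives $A\subseteq E_v$ with $P(A)\ge\eta^{1/4}$ such that $Q=P(\cdot\mid A)$ has $\alpha_1\le\lambda$. Put $u=v+2\epsilon$. Each marginal $Q_i$ is supported on $\{g<v+\epsilon\}$, and each marginal $P_i$ is at most $n\pibar$. Hence every $f\in\cF_g$ satisfies
\[
Q_i(f>u)\le Q_i(|f-g|>\epsilon)\le\frac{n\pibar(|f-g|>\epsilon)}{P(A)}\le\eta^{3/4}\le\lambda.
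\]
Every tuple in $A$ admits $f\in\cF_g$ with $f(x_i)\ge u+\epsilon$ for all $i$. So $Q$ is a $(\lambda,\epsilon)$-trap, a contradiction. The same argument applies with $(\cF,g)$ replaced by $(1-\cF,1-g)$.

\subsubsection{Many groups}

Suppose that the event in the proposition occurs, with witness $f$. Classify each offending index by the sign of $f(X_i)-g(X_i)$. For a positive sign, classify it further by the multiple $v$ of $\epsilon$ for which $v\le g(X_i)<v+\epsilon$. For a negative sign, do the same with $1-g$. There are at most $4/\epsilon$ classes, so one of them contains at least $jm\tau$ indices.

Taking every $\tau$-th of these gives $jm$ indices that are pairwise at least $\tau$ apart. Divide them into $j$ successive groups of $m$. The observations in each group belong to $E_v$, or to its analog for the negative sign. For a fixed class and a fixed choice of indices, \eqref{eq:product} and~\eqref{eq:group} bound the probability of this by $\eta^{cj}+j\alpha_\tau$. A union bound completes the proof. \qed

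\subsubsection{Proof of Lemma~\ref{lem:restore}}\label{sec:pf-restore}

We choose $A$ to minimize a potential. For $A\subseteq\cX^m$ with $P(A)>0$, write $P^A=P(\cdot\mid A)$ and $k(A)=\log(1/P(A))$. Define $G_0(A):=k(A)$ and
\[
G_r(A):=k(A)-\KL(P^A_{\le r}\,\|\,P_{\le r})-\KL(P^A_{>r}\,\|\,P_{>r})\qquad(1\le r\le m-1),
\]
where subscripts denote the marginals of the prefix and the suffix. Set
\[
\theta:=\lambda^2/2,\qquad w_r:=\theta^{m-1-r},\qquad J(A):=\sum_{r=0}^{m-1}w_rG_r(A),\qquad c:=w_0/16 .
\]
Both relative entropies lie in $[0,k(A)]$, and $\sum_rw_r\le2$. Hence
\begin{equation}\label{eq:Jcrude}
|J(A)|\le2k(A).
\end{equation}
Call $A\subseteq E$ \emph{admissible} if $P(A)\ge\sqrt\eta$. The set $E$ is admissible.

\paragraph{The minimizer is large.}
Let $A$ be admissible and $r\ge1$. Let $U$ and $V$ be the densities of $P^A_{\le r}$ and $P^A_{>r}$ with respect to $P_{\le r}$ and $P_{>r}$. They have mean one under $P$ and take values in $[0,\eta^{-1/2}]$. The covariance inequality gives $\E_P[UV]\le1+\alpha_1/\eta\le2$. By Jensen's inequality, the sum of the two relative entropies is
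\[
\E_{P^A}\log(UV)\le\log\E_{P^A}[UV]\le\log\frac{2}{P(A)}.
\]
Thus $G_r(A)\ge-\log2$, and $J(A)\ge w_0k(A)-2$.

From now on, let $A$ minimize $J$ among admissible sets. Comparison with $E$ through~\eqref{eq:Jcrude} gives $w_0k(A)\le2c\log(1/\eta)+2$. If $\eta_0$ is small enough, it follows that
\begin{equation}\label{eq:large}
k(A)\le\tfrac14\log(1/\eta),
\end{equation}
which is the required bound on $P(A)$.

\paragraph{Splitting the minimizer.}
Fix a cut $s\in\{1,\dots,m-1\}$ and a binary function $\xi$ of $X_{\le s}$ that is not constant under $P^A$. Let $A_b=A\cap\{\xi=b\}$ and $q_b=P^A(A_b)$ for $b\in\{0,1\}$. Entropies and mutual informations below are computed under $P^A$. We have $\sum_bq_bk(A_b)-k(A)=H(\xi)$. For any subtuple $W$, we also have
\[
\sum_bq_b\KL(P^{A_b}_W\,\|\,P_W)-\KL(P^A_W\,\|\,P_W)=I(\xi;W).
\]
Therefore, for $r\ge1$,
\[
\sum_bq_bG_r(A_b)-G_r(A)=H(\xi)-I(\xi;X_{\le r})-I(\xi;X_{>r}).
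\]
If $r\ge s$, then $\xi$ is a function of $X_{\le r}$, and the right side equals $-I(\xi;X_{>r})\le0$. If $0\le r<s$, the left side is at most $H(\xi)\le1$. So the split can increase only the terms with $r<s$, whose total weight is at most $2\theta w_s$. This yields
\begin{equation}\label{eq:upper}
\sum_bq_b\big(J(A_b)-J(A)\big)\le w_s\big(2\theta-I(\xi;X_{>s})\big).
\end{equation}

We next bound the same sum from below. If $A_b$ is admissible, its term is nonnegative by minimality. If it is not, then $q_b<\eta^{1/4}$ by~\eqref{eq:large}, and so $k(A)\le\log(1/q_b)$. In that case~\eqref{eq:Jcrude} gives
\[
q_b\big(J(A_b)-J(A)\big)\ge-2q_b\big(\log(1/q_b)+2k(A)\big)\ge-6q_b\log(1/q_b)\ge-\theta w_0/2,
\]
provided $\eta_0$ is small enough. The left side of~\eqref{eq:upper} is thus at least $-\theta w_0\ge-\theta w_s$, and we obtain $I(\xi;X_{>s})\le3\theta$.

By Pinsker's inequality, the covariance under $P^A$ of $\xi$ with any binary function of $X_{>s}$ has absolute value at most $\sqrt{3\theta/2}\le\lambda$. This holds for every $s$ and $\xi$, so $P^A$ has $\alpha_1\le\lambda$. \qed

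\subsection{Proofs of Theorems~\ref{thm:char} and~\ref{thm:preserve}}

Suppose that $\TD_\epsilon(\cF)=\infty$. For any $\lambda<\min\{1,a(n)\}$, a $(\lambda,\epsilon)$-trap of length $n$ is allowed in~\eqref{eq:Delta}. Its witness has empirical mean at least $u+\epsilon$ and $\pibar$-mean at most $u+\lambda$. Since $\dev(1-f)=\dev(f)$, letting $\lambda\to0$ gives $\Delta_n(\cF,a)\ge\epsilon$. Thus (iii) implies (i), and clearly (ii) implies (iii).

It remains to show that if $\cF_1,\dots,\cF_k$ satisfy (i), then the combined class $\cG$ of Theorem~\ref{thm:preserve} satisfies (ii). The case $k=1$ with $\varphi$ the identity then completes Theorem~\ref{thm:char}.

Let $\omega$ be the modulus of continuity of $\varphi$ in the supremum norm, and fix $\epsilon\in(0,1/3)$. Choose $m$ and $\lambda$ so that none of the $k$ classes has a $(\lambda,\epsilon)$-trap of length $m$. Let $n$ be large and put $\eta=n^{-(m+1)/c}$. By Lemma~\ref{lem:net}, there are sets $\cN_l\subseteq\cF_l$ of size at most $e^{C_1\log^2n}$ such that every $f_l\in\cF_l$ has some $g_l\in\cN_l$ with $\pibar(|f_l-g_l|>\epsilon)\le\eta/n$.

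Apply Proposition~\ref{prop:few} to each member of each $\cN_l$, with $\tau=1$ and $j=\lceil C_1\log n\rceil+1$. Note that $n^{jm}\eta^{cj}=n^{-j}$. If $\alpha_1$ is below a positive threshold that depends on $n$ but not on the law, the total failure probability is at most $8k/(\epsilon n)$. On the complementary event, all choices of $f_1,\dots,f_k$ satisfy
\[
\dev\big(\varphi(f_1,\dots,f_k)\big)\le\dev\big(\varphi(g_1,\dots,g_k)\big)+2\omega(3\epsilon)+\frac{4kjm}{\epsilon n}+\frac kn .
\]

The functions $\varphi(g_1,\dots,g_k)$ form a deterministic family of size at most $e^{kC_1\log^2n}$. For one such function $\psi$, let $S=\sum_i(\psi(X_i)-\E\psi(X_i))$. Hoeffding's lemma and~\eqref{eq:product} give
\[
\E e^{\pm S/\sqrt n}\le e^{1/8}+ne^n\alpha_1\le3
\]
when $\alpha_1\le e^{-n}/n$. The expected largest deviation in the family is therefore at most $C\log^2n/\sqrt n$.

We have shown that $D(\cG,\ell,\lambda')\le2\omega(3\epsilon)+\epsilon$ for some length $\ell$ and some $\lambda'>0$. Choose $\tau$ with $a(\tau)\le\lambda'$ in~\eqref{eq:split}. Then $\limsup_n\Delta_n(\cG,a)\le2\omega(3\epsilon)+\epsilon$, and $\epsilon$ was arbitrary. \qed

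\subsection{Proof of Theorem~\ref{thm:dichotomy}}

Part (a) is the last assertion of Theorem~\ref{thm:char} with $\epsilon=1$. For part (b), fix $m$ and $\lambda$ for which there is no trap. By~\eqref{eq:vc}, the VC dimension is at most $d:=m\lceil1/\lambda\rceil$. The packing bound of \citet{haussler} states that, under any distribution, a $\delta$-separated subset of $\cH$ has size at most
\begin{equation}\label{eq:haussler}
e(d+1)(2e/\delta)^d\le(32/\delta)^d .
\end{equation}
We first show that one polynomial-size subclass, chosen before the sample is drawn, nearly reproduces all labelings of the sample.

\begin{lemma}\label{lem:cover}
There is an integer $K=K(m,\lambda)\ge d$ with the following property. If $n\ge2$ and $\alpha_\tau\le n^{-K}$, then there are a deterministic set $\cN\subseteq\cH$ with $|\cN|\le n^K$ and a deterministic map $h\mapsto g_h\in\cN$ with $\pibar(h\triangle g_h)\le1/n$ such that, with probability at least $1-1/n$,
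\[
\#\{i:X_i\in h\triangle g_h\}\le K\tau\qquad\text{for all }h\in\cH.
\]
\end{lemma}

We prove the lemma after using it. Put $q=8K$, $s=2q+2$ and $\tau=\lceil(a_0n^K)^{1/s}\rceil$, and assume $n\ge2$. Then $\alpha_\tau\le n^{-K}$ and $\tau\le C\sqrt n$, so
\[
\E\sup_{h\in\cH}\dev(h)\le\E\max_{g\in\cN}\dev(g)+\frac{K\tau+2}{n}\le\E\max_{g\in\cN}\dev(g)+\frac{C}{\sqrt n}.
\]

We bound the remaining term by chaining. Let $T=\lceil\log_2n\rceil$. For $0\le r\le T$, let $\cN_r$ be a maximal subset of $\cH$ with pairwise $\pibar$-distances greater than $2^{-r}$. Put $\cN_{T+1}=\cN$. Then $\cN_0$ is a singleton, and $|\cN_{r+1}|\le C2^{rK}$ for $0\le r\le T$. Assign to each $g\in\cN_{r+1}$ a parent $g'\in\cN_r$ within distance $2^{-r}$.

Since $2^{-r}\ge n^{-2}$, Lemma~\ref{lem:moment} shows that the centered empirical mean of $g-g'$ has $L^q$ norm at most $C2^{-r/4}/\sqrt n$. It also bounds the contribution of $\cN_0$ by $C/\sqrt n$. Hence
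\[
\E\max_{g\in\cN}\dev(g)\le\frac{C}{\sqrt n}\Big(1+\sum_{r=0}^T2^{rK/q}\,2^{-r/4}\Big)\le\frac{C}{\sqrt n},
\]
because $K/q=1/8$. \qed

\subsubsection{Proof of Lemma~\ref{lem:cover}}

Take $c$ and $\eta_0$ from Proposition~\ref{prop:few}. Choose an integer $b\ge\max\{6,2m/c\}$ with $2^{-b}\le\eta_0$, and put $\eta=n^{-b}$ and $j=\lceil(4d+2)/c\rceil$. Let $\cN$ be a maximal subset of $\cH$ with pairwise $\pibar$-distances greater than $\eta/n$, and let $g_h$ be a member nearest to $h$. By~\eqref{eq:haussler}, $|\cN|\le(32n/\eta)^d\le\eta^{-2d}$.

Apply Proposition~\ref{prop:few} with $\epsilon=1/4$ to every $g\in\cN$, assuming $K\ge b$. Since $n^m\eta^c\le\eta^{c/2}$, the probability that some $h\triangle g_h$ contains at least $16jm\tau$ observations is at most
\[
16\,\eta^{-2d}\big(\eta^{cj/2}+jn^{jm}\alpha_\tau\big)\le16\eta+16j\,n^{2bd+jm-K}.
\]
The first term is at most $1/(2n)$. So is the second if $K\ge2bd+jm+1+\log_2(32j)$. Requiring also $K\ge16jm$ proves the lemma. \qed

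\subsection{Proof of Theorem~\ref{thm:consistent}}

Suppose that $\TD(\cH)=\infty$, and take a $\lambda$-trap of length $n$ with $\lambda\le e^{-\gamma n}$. If its witnesses come from $\cH$, use the target $\cX$. Otherwise use the target $\emptyset$. In both cases $R_n(h^\star)\ge1-\lambda$ almost surely.

Now suppose that $\TD(\cH)<\infty$. Take $K$ from Lemma~\ref{lem:cover} and put $\tau=\lceil(K+3)\gamma^{-1}\log n\rceil$, so that $\alpha_\tau\le n^{-K-3}$. We may assume $\tau\le n$, since otherwise the bound is trivial. Fix $g\in\cN$. For each residue $r$ modulo $\tau$, let $S_r$ count the indices $i\equiv r$ with $X_i\in g\triangle h^\star$.

If $\xi$ is binary, the law of $(W,\xi)$ is within total variation distance $2\alpha(W,\xi)$ of the product of its marginals. So the indicators summed in $S_r$ are jointly within $2n\alpha_\tau$ of independent ones. With $z=(K+2)\log n$, the multiplicative Chernoff bound gives
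\[
\Pr\{S_r<\tfrac12\E S_r-4z\}\le e^{-z}+2n\alpha_\tau\le3n^{-K-2}.
\]
Here we used that the event is empty unless $\E S_r\ge8z$. Summing over residues, with probability at least $1-3/n$ every $g\in\cN$ satisfies
\[
\#\{i:X_i\in g\triangle h^\star\}\ge\tfrac n2\,\pibar(g\triangle h^\star)-4z\tau .
\]
On the event of Lemma~\ref{lem:cover}, the left side is at most $K\tau$ when $g=g_h$ for a consistent $h$. Hence $R_n(h^\star)\le(1+2K\tau+8z\tau)/n$ with probability at least $1-4/n$, which gives the claim. \qed

\subsection{Proof of Proposition~\ref{prop:examples}}

\paragraph{Part (a).} The deviation of any $h$ is at most $1/2$ plus the largest deviation among the $2R$ endpoints of the brackets for $\pibar$. The empirical frequency of a fixed set has variance at most $1/n+\alpha_1$. Thus $D(\cH,n,\lambda)\le1/2+2R\sqrt{1/n+\lambda}$. This is less than $1-\lambda$ for large $n$ and small $\lambda$, which excludes a $\lambda$-trap of length $n$.

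\paragraph{Part (b).} Suppose that there is a $\lambda$-trap of length $m=2^{L+1}$. Restrict all sets to the finite union of the supports of its coordinates. Let $\cG$ consist of the sets in the witnessing family that have $\pi_i$-measure at most $\lambda$ for every $i$. Then $\LD(\cG)\le L$. By the $\epsilon$-net theorem \citep{hw}, there is $k=k(L)\ge L+1$ such that, for any class of VC dimension at most $L$ and any distribution, some set of at most $k$ points of the support meets every member of measure at least $1/2$.

For nonempty $V\subseteq\cG$ and sets $f,B$, write $V[f,B]=\{h\in V:h\cap B=f\cap B\}$. For $0\le\ell\le L+1$, call $f$ an \emph{$\ell$-limit} of $V$ if
\[
\LD(V[f,B])\ge\ell\qquad\text{whenever }|B|\le k+L+1-\ell .
\]
Members of $V$ are $0$-limits, and there are no $(L+1)$-limits. The \emph{rank} of $V$ is the largest $\ell$ for which an $\ell$-limit exists, and $\Lambda(V)$ is the set of $\ell$-limits for that $\ell$. Enlarging $V$ preserves $\ell$-limits, so the rank is monotone. Lemma~\ref{lem:limits} gives $|\Lambda(V)|\le R$ for some $R=R(L)$.

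Every limit $f$ satisfies $\pi_i(f)\le2\lambda$ for all $i$. Otherwise the complement of each member of $\cG$ has measure greater than $1/2$ under $\pi_i(\cdot\mid f)$. Some $B\subseteq f$ with $|B|\le k$ then meets all these complements, and $V[f,B]$ is empty.

For a dyadic interval $\mathcal I\subseteq\{1,\dots,m\}$, let $V_{\mathcal I}$ consist of the members of $\cG$ that contain $X_i$ for all $i\in\mathcal I$. It is nonempty, and its limits contain these points. The dyadic tree has depth $L+1$ and ranks lie in $\{0,\dots,L\}$. So some interval has the same rank as both of its halves $\mathcal I$ and $\mathcal I'$, and then $\Lambda(V_{\mathcal I})\cap\Lambda(V_{\mathcal I'})\ne\emptyset$.

We bound the probability of this for fixed halves. Enumerate each list with $R$ entries, allowing repetitions. Let $F$ and $F'$ be one entry from each, so that $F$ is a function of $X_{\mathcal I}$ and $F'$ of $X_{\mathcal I'}$. Assign independent uniform signs to all sets, and apply the covariance inequality to the signs of $F$ and $F'$. Averaging over the signs gives
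\[
\Pr\{F=F'\}\le\sum_f\Pr\{F=f\}\Pr\{F'=f\}+4\lambda\le6\lambda,
\]
since $F=f$ implies $X_i\in f$ for $i\in\mathcal I$. A union bound yields $1\le6mR^2\lambda$, which fails for small $\lambda$. \qed

\section{Discussion}

We characterized distribution-free uniform convergence under strong mixing. Under sufficiently fast mixing, a binary class either converges at the rate of independent data or fails completely. The dividing line is the trapping dimension rather than the VC dimension.

Several questions remain. First, our upper bounds cover stationary sequences, but the traps behind the lower bounds need not be stationary. We do not know whether a similar dichotomy holds when~\eqref{eq:Delta} is restricted to stationary sequences. Second, the results concern uniform convergence and learners that choose from the class by empirical error. They do not characterize learnability by arbitrary algorithms. Third, the exponent $c$ in Lemma~\ref{lem:restore} is exponentially small in $m$, so our constants and the required mixing exponent $s$ are large. It would be useful to know their true dependence on $m$ and $\lambda$.

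\appendix
\section{Technical lemmas}\label{sec:lemmas}

\subsection{Covers and moments}

\begin{lemma}\label{lem:net}
Suppose that $\cF$ has finite trapping dimension at every scale, and let $\epsilon>0$. For every distribution $\pi$ and every $\delta\in(0,1/2]$, there is $\cN\subseteq\cF$ with $\log|\cN|\le C(\cF,\epsilon)\log^2(1/\delta)$ such that each $f\in\cF$ has some $g\in\cN$ with $\pi(|f-g|>\epsilon)\le\delta$.
\end{lemma}

\begin{proof}
We first check that the fat-shattering dimension is finite at every scale $\kappa$. Otherwise there are arbitrarily large sets with levels $r_x$ on which $\cF$ realizes every pattern of the inequalities $f(x)\ge r_x+\kappa$ and $f(x)\le r_x-\kappa$. By the pigeonhole principle, we may assume that all $r_x$ lie in one interval $[u,u+\kappa]$ with $u\ge0$. The construction preceding~\eqref{eq:vc} then gives $(\lambda,\kappa)$-traps of every length, for every $\lambda$.

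By \citet{abch}, it follows that a subfamily of $\cF$ that is $\epsilon$-separated in the supremum norm on $t\ge2$ points has size at most $\exp(C\log^2t)$, where $C=C(\cF,\epsilon)$. Suppose that $M\ge2$ members of $\cF$ satisfy $\pi(|f-f'|>\epsilon)>\delta$ pairwise. With positive probability, $t=\lceil2\delta^{-1}\log M\rceil$ independent draws from $\pi$ separate every pair by more than $\epsilon$. So $\log M\le C\log^2(3\delta^{-1}\log M)$, which implies $\log M\le C\log^2(1/\delta)$. A maximal such family is the required $\cN$.
\end{proof}

The next bound follows the largest-gap method of \citet{dp}. We include the proof because the marginals may differ.

\begin{lemma}\label{lem:moment}
Let $q\ge2$ be even, and suppose that $\alpha_t\le a_0t^{-(2q+2)}$ for $t\ge1$. Let $\psi:\cX\to[-1,1]$ satisfy $\pibar(|\psi|)\le\delta$, where $\delta\ge n^{-2}$. Then $\xi_i=\psi(X_i)-\E\psi(X_i)$ satisfies
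\[
\E\Big(\sum_i\xi_i\Big)^q\le C(q,a_0)\,(n\sqrt\delta)^{q/2}.
\]
\end{lemma}

\begin{proof}
Let $M_k=\sum_{i_1\le\dots\le i_k}|\E[\xi_{i_1}\cdots\xi_{i_k}]|$, so that $M_1=0$. Put $p_i=\E|\psi(X_i)|$ and $\alpha_0=1$. For $2\le k\le q$, split each product at a largest gap between consecutive indices, and call that gap $t$. Since $|\xi_i|\le2$ and $\E|\xi_i|\le2p_i$, the covariance of the two factors has absolute value at most
\[
2^{k+2}\min\{\alpha_t,p_{i_1}\}\le2^{k+2}\sqrt{\alpha_tp_{i_1}}.
\]
At most $(t+1)^{k-1}$ tuples have a given first index and largest gap $t$. Also $\sum_i\sqrt{p_i}\le n\sqrt\delta$ and $\sum_t(t+1)^{k-1}\sqrt{\alpha_t}\le C$. Therefore
\[
M_k\le Cn\sqrt\delta+\sum_{l=2}^{k-2}M_lM_{k-l}.
\]
Since $n\sqrt\delta\ge1$, induction gives $M_k\le C(n\sqrt\delta)^{k/2}$. The moment in the statement is at most $q!\,M_q$.
\end{proof}

\subsection{Counting limits}

We use the notation from the proof of Proposition~\ref{prop:examples}(b). The argument is a variant of the decomposition in \citet{ggkm} and \citet{lyu}.

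\begin{lemma}\label{lem:limits}
Every nonempty $V\subseteq\cG$ satisfies $|\Lambda(V)|\le(k+L+1)^{L+1}$.
\end{lemma}

\begin{proof}
Let $\ell$ be the rank of $V$. For a list $p$ of labeled points, let $V_p$ consist of the members of $V$ consistent with $p$. For $-1\le j\le L$, let $N_j$ be the largest number of $\ell$-limits of $V$ consistent with a list $p$ of length at most $L-j$ that has $\LD(V_p)\le j$. If $V_p$ is empty, no limit is consistent with $p$, because $p$ has length at most $k$. In particular, $N_{-1}=0$.

Let $j\ge0$ and let $V_p$ be nonempty. At each point $x$, at least one of the two labels leaves a subclass of $V_p$ of Littlestone dimension at most $j-1$. Let $\sigma(x)$ be the opposite of such a label. Since $\sigma$ is not an $(\ell+1)$-limit of $V$, there is $B$ with $|B|\le k+L-\ell$ and $\LD(V[\sigma,B])\le\ell$.

At most one $\ell$-limit agrees with $\sigma$ on $B$. Indeed, if two did and differed at $x$, both restrictions of $V[\sigma,B]$ at $x$ would have Littlestone dimension at least $\ell$, forcing $\LD(V[\sigma,B])\ge\ell+1$. Every other $\ell$-limit consistent with $p$ is consistent with $p$ extended by $(x,1-\sigma(x))$ for some $x\in B$. Hence $N_j\le1+(k+L)N_{j-1}$. The empty list gives $|\Lambda(V)|\le N_L\le(k+L+1)^{L+1}$.
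\end{proof}

\end{document}
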